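# What Does It Take to Prove That Absence Is Not Identified? A Proof from Two Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse predictivity scores a unit of a model by how well recorded brain activity predicts it. Zhang, Zeng and Sheng (2026) proved that a recording bounds from below the share of a unit that the brain expresses, and that it cannot exclude a brain that holds the whole unit. Their proof uses a covariance operator, a pseudoinverse formula, a decomposition of the unit and a coupling of two recordings. We prove the full theorem without these four constructions. One inequality for the error of an arbitrary readout gives both claims of its first part. One inequality between measures gives its second part and the impossibility of testing for absence. We keep their idea of adding rare sites to the brain, and we show that such sites cannot be avoided.

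## 1 Introduction

A model and a brain can be compared by predicting either one from the other. Muzellec and Kar (2026) predicted the units of vision models from monkey recordings and found many units with low scores.

However, a recording covers only a sample of the brain. Zhang et al. (2026, Theorem 3.4) made the consequence precise. Repeated presentations determine a lower bound on how much of a unit the brain expresses. In the other direction, the data from any brain are almost indistinguishable from those of a brain that holds the unit. We ask how little is needed to prove this theorem.

Our first simplification concerns the lower bound. The original proof solves for the best readout and then recovers the entries of the solution from the data. We never solve for it. The noise-free error of every readout can be read from two presentations, and it is at least the part of the unit that the brain lacks. Both properties pass to the smallest error.

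Our second simplification concerns the brain that holds the unit. The original proof adds sites that carry the missing part of the unit and couples the old recording to the new one. We add sites that carry the unit itself, so the new brain holds it at once. Every event keeps a fixed fraction of its probability, which bounds the distance between the two distributions of the data.

The complete proof is in Appendix A.2. It relies on no result of the original paper or of any other work cited here.

## 2 Related Work

**Absence in Recordings.** The setting, Theorem 3.3 and Corollary 3.4 are due to Zhang et al. (2026), whose proof is the only earlier one that we know. We take from it the use of rare sites and the observation that the span of a population contains its support. The equality in our Equation (3) is a rearrangement of the identity in their Proposition 3.8. They use that identity to define a corrected score, and we use it to prove the theorem.

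**One-Sided Inference.** Defeating a test by adding a rare component to a distribution goes back to Bahadur and Savage (1956). Romano (2004) and Bertanha and Moreira (2020) give general versions of the step from closeness in total variation to tests without power. Donoho (1988) studies quantities that admit only one-sided confidence bounds, and Mao and Lindsay (2007) show that the number of classes in a population is one of them.

**Tools.** Multiplying two independent measurements to cancel their noise is the idea behind the correction of Spearman (1904) and behind cross-validated distances (Diedrichsen et al., 2016). That a mixture dominates each of its weighted components is a standard way to describe the contamination model of Huber (1964). Neither tool is new. Our contribution is the shorter route through them.

## 3 What the Proof Needs

### 3.1 Setting

We work in the model of Zhang et al. (2026). A stimulus $s$ is random. The space $L^2_0$ of its centered, square-integrable functions has the inner product $\langle g,h\rangle=\mathbb E[g(s)h(s)]$ and is assumed separable. A unit is a nonzero $f\in L^2_0$. Shares of variance do not depend on scale, so we take $\|f\|=1$.

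A site has a signal $r\in L^2_0$ and a noise distribution with mean zero and finite variance. A population is a probability distribution $Q$ on sites with $\mathbb E_Q\|r\|^2<\infty$. Its support consists of the functions all of whose open neighborhoods contain $r$ with positive probability. Its span $\mathcal H$ is the smallest closed subspace with $Q(r\in\mathcal H)=1$, and $\Pi_{\mathcal H}$ is the orthogonal projection onto it.

**Definition 3.1 (Expressible share).** The population expresses the share

$$
\rho(f)=\|\Pi_{\mathcal H}f\|^2=1-\min_{h\in\mathcal H}\|f-h\|^2 \tag{1}
$$

of $f$. It *holds* $f$ if $\rho(f)=1$, that is, if $f\in\mathcal H$.

**Definition 3.2 (Recording and noise-free score).** A recording samples $n$ sites independently from $Q$. When $s$ is presented, the response of site $j$ is $y_j=r_j(s)+\varepsilon_j$. Given the sites, each noise term is drawn from the noise distribution of its site, independently of the stimuli and of all other noise terms. The data are the stimuli and the responses. The noise-free reverse score is the share of $f$ explained by the best linear combination of the recorded signals,

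$$
R_n^\circ(f)=1-\min_{w\in\mathbb R^n}\Big\|f-\sum_j w_jr_j\Big\|^2 . \tag{2}
$$

We write $P_Q$ for the distribution of the data. The total variation distance between $P$ and $P'$ is $\sup_E|P(E)-P'(E)|$, taken over events $E$.

### 3.2 Two Inequalities Are Enough

**Theorem 3.3 (Absence is not identified; Zhang et al., 2026).** *Let $f$ be a unit and $n\ge1$.*

*(i) If the recorded signals $r_1,\dots,r_n$ lie in the support of a population, then $\rho(f)\ge R_n^\circ(f)$ for that population. Moreover, the joint distribution of $f(s)$ and the response vectors $y^{(1)},y^{(2)}$ to two presentations of $s$ determines $R_n^\circ(f)$.*

*(ii) Given any population $Q$ and any $\delta>0$, some population $Q'$ holds $f$ and has $P_{Q'}$ within total variation distance $\delta$ of $P_Q$. The same $Q'$ serves for all numbers of stimuli and presentations.*

**Corollary 3.4 (No test of absence; Zhang et al., 2026).** *If a test based on a recording of $n$ sites has rejection probability at most $\alpha$ under all populations that hold $f$, then the same bound applies under all populations.*

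Part (i) is the minimum over $w$ of

$$
1-\rho(f)\;\le\;\Big\|f-\sum_jw_jr_j\Big\|^2\;=\;\mathbb E\Big[\big(f(s)-w^\top y^{(1)}\big)\big(f(s)-w^\top y^{(2)}\big)\Big]. \tag{3}
$$

For part (ii) and the corollary, we mix into $Q$ a few sites whose signal is $f$. The resulting population satisfies

$$
P_{Q'}(E)\;\ge\;(1-\delta)\,P_Q(E)\qquad\text{for every event }E. \tag{4}
$$

Appendix A.2 proves both inequalities and draws the conclusions.

### 3.3 Rare Sites Cannot Be Avoided

One might hope to dispense with the rare sites too, for example by adding a tiny multiple of $f$ to every signal. The next result rules this out. It plays no part in the proof of the theorem.

**Proposition 3.5 (Rare sites are necessary).** *Let $Q$ be a population with span $\mathcal H$ that does not hold $f$, let $e=f-\Pi_{\mathcal H}f$, and let $0<\delta<1$. For every $Q'$ with the properties in Theorem 3.3(ii), the fraction $p=Q'(\langle e,r\rangle\ne0)$ satisfies*

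$$
0<p\le1-(1-\delta)^{1/n}.
$$

*The population constructed in Appendix A.2 attains the upper bound.*

## 4 Discussion

**What has been removed.** The original proof is already short, but each of its steps introduces objects that the statement does not mention. Table 1 lists them together with their replacements.

*Table 1. The steps of the two proofs. Numbers in the middle column refer to Zhang et al. (2026).*

| Step | Original proof | This proof |
|---|---|---|
| The span exists | Kernel and range of the covariance operator (Lemma A.1) | Closed span of the support |
| $\rho\ge R_n^\circ$ | Score written as a projection (proof of Proposition 3.3), then nested subspaces | Inequality in (3) |
| $R_n^\circ$ is determined | Pseudoinverse formula (Equation 1), then recovery of its vector and Gram matrix | Equality in (3) |
| $Q'$ holds $f$ | Residual of $f$, two cases, and inclusion of the old span in the new one | $f$ has positive probability |
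| The data are close | Indicator variables, a coupling of sites, stimuli and noise, Bernoulli's inequality and the coupling bound | Monotonicity of the integral |

**Scope of the argument.** The proof never uses the moment condition on $Q$, except to check that $Q'$ inherits it. Equation (4) does not depend on which sites are added. If their signals range, each with positive probability, over a dense sequence in the unit sphere of $L^2_0$, then the span of $Q'$ is all of $L^2_0$. A single $Q'$ then holds every unit of every model. We do not treat the formula for the resolution limit in Zhang et al. (2026), which is a separate result.

## 5 Conclusion

The theorem on absence follows from two facts. Two presentations reveal the noise-free error of every readout, and adding rare sites leaves every event almost all of its probability. Neither fact requires computing the best readout or the missing part of the unit.

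## Appendix A. Proofs

### A.1 Setting

A closed set of probability one contains the support, because its complement is open and has probability zero. In particular, the span contains the support.

This also shows that the span is well defined. The complement of the support is a union of open null sets, and by separability countably many of them suffice. The support therefore has probability one, and its closed linear span is the smallest closed subspace of probability one.

### A.2 Proof of Theorem 3.3 and Corollary 3.4

**Part (i).** Fix the recorded sites and $w\in\mathbb R^n$, and put $g=f-\sum_jw_jr_j$. Each $r_j$ lies in the support and hence in $\mathcal H$, so $1-\rho(f)\le\|g\|^2$ by (1). For $k=1,2$,

$$
f(s)-w^\top y^{(k)}=g(s)-w^\top\varepsilon^{(k)} .
$$

The variables $g(s)$, $w^\top\varepsilon^{(1)}$ and $w^\top\varepsilon^{(2)}$ are independent and centered, so the product of the two errors has expectation $\|g\|^2$. This proves (3). Minimizing over $w$ and using (2) gives

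$$
1-\rho(f)\;\le\;1-R_n^\circ(f)\;=\;\min_w\,\mathbb E\Big[\big(f(s)-w^\top y^{(1)}\big)\big(f(s)-w^\top y^{(2)}\big)\Big].
$$

The inequality is the first claim, and the equality is the second.

**Part (ii).** We may assume $\delta<1$. Let $D$ be the point mass at a site with signal $f$ and any admissible noise distribution, and set

$$
Q'=cQ+(1-c)D,\qquad c=(1-\delta)^{1/n}.
$$

As a mixture of two populations, $Q'$ is a population. The signal $f$ has positive probability under $Q'$, so it belongs to every set of probability one, including the span. Thus $Q'$ holds $f$.

Take any numbers of stimuli and presentations and any event $E$. Let $K_E(x_1,\dots,x_n)\ge0$ be the probability of $E$ when the recorded sites are $x_1,\dots,x_n$. By Definition 3.2, this function does not depend on the population. Applying $Q'\ge cQ$ in each of the $n$ variables gives

$$
P_{Q'}(E)=\int K_E\,d(Q')^{\otimes n}\;\ge\;c^n\int K_E\,dQ^{\otimes n}=(1-\delta)P_Q(E),
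$$

which is (4). Hence $P_Q(E)-P_{Q'}(E)\le\delta$. The same bound for the complement of $E$ gives $P_{Q'}(E)-P_Q(E)\le\delta$. ∎

**Corollary 3.4.** Let $E$ be the event that the test rejects, counting any randomness of the test as part of the data. For every $Q$, Equation (4) gives $(1-\delta)P_Q(E)\le P_{Q'}(E)\le\alpha$. Let $\delta\to0$. ∎

### A.3 Proof of Proposition 3.5

**Lower bound.** If $p=0$, the closed subspace $e^\perp$ has probability one under $Q'$. It then contains the span of $Q'$ and hence $f$. This contradicts $\langle e,f\rangle=\|e\|^2>0$.

**Upper bound.** Present independent stimuli $s_1,\dots,s_m$ once each, and let $y_{j,t}$ be the response of site $j$ to $s_t$. Given the sites, the strong law of large numbers yields

$$
Z_{j,m}=\frac1m\sum_{t=1}^m e(s_t)\,y_{j,t}\longrightarrow\langle e,r_j\rangle\qquad\text{almost surely.}
$$

Under $Q$ these limits vanish almost surely, because $e\perp\mathcal H$. For $\lambda>0$, the statistic $\exp(-\lambda\sum_j|Z_{j,m}|)$ takes values in $[0,1]$, so its expectations under $P_Q$ and $P_{Q'}$ differ by at most $\delta$. Let $m\to\infty$. Bounded convergence and the independence of the sites give

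$$
1-\Big(\mathbb E_{Q'}\exp\big(-\lambda|\langle e,r\rangle|\big)\Big)^n\le\delta .
$$

Letting $\lambda\to\infty$ gives $1-(1-p)^n\le\delta$, which is the upper bound.

**Equality.** For $Q'=cQ+(1-c)D$, the signals drawn from $Q$ are almost surely orthogonal to $e$, and the signal $f$ is not. Therefore $p=1-c=1-(1-\delta)^{1/n}$. ∎
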